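# A Lifting Theorem for Matrix-Vector Queries and the Limits of Compression in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization and error compensation aim to make distributed optimization cheaper than exchanging full vectors. We prove a general limit on such schemes. Let a $k\times k$ matrix be randomly encoded as a corner of a product of $P$ rotations of $\mathbb R^n$, one per node, where $n\ge k^2$ and $c\log^2 n\le P\le n$. We show that the transcript of any randomized interactive $C$-bit protocol can be approximately sampled using $O((C+\log n)/n)$ products with the matrix and its transpose. This holds for every orthogonal matrix and, with an extra factor $\log n$, for every matrix of norm at most $1/2$. Matrix-vector lower bounds for search, decision and sampling problems therefore become lower bounds in bits.

As an application, consider a strongly convex quadratic with dimension $d$ and condition number $\kappa$, split in the worst case among at least $c\log^2d$ nodes. Estimating only its optimal value within a factor $\rho\ge2$ requires $\Omega(d\min\{\sqrt\kappa/\rho,\sqrt d\}/\log^4d)$ bits, provided $\sqrt\kappa/\rho\ge c\log^2d$. For polylogarithmically many nodes and $\sqrt\kappa/\rho\le\sqrt d$, this is tight up to logarithmic factors.

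## 1. Introduction

Large models are usually trained on data spread over many nodes. In each iteration the nodes exchange vectors as long as the model, and this traffic can dominate the running time.

A common remedy is to quantize the vectors (Seide et al., 2014; Alistarh et al., 2017). Wu et al. (2018) proposed ECQ-SGD, in which each node feeds its accumulated quantization error into later broadcasts. On strongly convex quadratics, they showed that errors from different iterations partly cancel. They also reported compression by up to two orders of magnitude.

How far can such cancellation go? Analysing one quantized vector at a time cannot answer this, because a message may mix information from many iterations. A good code might move many vectors for the price of a few. If only a number is wanted, such as the best attainable loss, it is not even clear that one whole vector must be moved.

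In this paper, we give a general way to exclude these possibilities. We encode a matrix as a product of rotations held by different nodes. With enough nodes and large enough rotations, **every protocol can be simulated by a matrix-vector algorithm, at a rate of one product per $\Omega(n)$ bits** (Theorem 2, for orthogonal matrices). For general matrices of bounded norm, a logarithmic factor is lost (Theorem 3).

The simulation reproduces the whole transcript, so it does not depend on the task. There is no restriction on the encoders, their memory, the number of rounds or local computation. Applied to quadratics, it shows that for a wide range of condition numbers the optimal value costs nearly as many bits as solving the problem by accelerated gradient descent (Theorem 4).

The main difficulty is that a few bits can bias a rotation slightly in many directions without determining it in any. We prove that these biases disappear in a short product, provided each factor has bounded density and sends every single vector to a well-spread distribution (Theorem 1). The simulator maintains this condition by revealing the offending vectors, and pays one query for each.

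Section 2 reviews related works and Section 3 defines the models. Section 4 describes the simulator, which is analysed in Section 5. Section 6 gives applications. The proofs follow the references.

## 2. Related Works

**Gradient Compression.** Error feedback was analysed further by Stich et al. (2018) and Karimireddy et al. (2019). Lower bounds in this literature restrict the method. Examples are memoryless quantizers (Mayekar & Tyagi, 2020), adversarially chosen compressors (Huang et al., 2022), and classes of quantized gradient methods (Lin et al., 2022). The multi-round bounds of Arjevani & Shamir (2015) assume a span condition.

**Unrestricted Protocols.** Tsitsiklis & Luo (1987) introduced the bit complexity of convex optimization. Their lower bound, and that of Alistarh & Korhonen (2021), are near-linear in $d$ per node. The latter paper leaves the dependence on $\kappa$ open. Quadratic bounds are known for exact or relative-error problems with unrestricted conditioning (Vempala et al., 2020; see also Ghadiri et al., 2024), and for one-way protocols (Dagan et al., 2019). Vector-in-subspace and forrelation problems give bounds below the cost of one vector (Klartag & Regev, 2011; Bansal & Sinha, 2021).

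**Matrix-Vector Complexity.** Sharp query bounds are known for eigenvectors (Simchowitz et al., 2018) and linear systems (Braverman et al., 2020; Dereziński et al., 2026; Shamir, 2026). We use the standard fact from this literature that a rotation-invariant matrix remains invariant on the subspace not yet queried.

**Lifting and Mixing.** Boolean query complexity was lifted to communication complexity by Raz & McKenzie (1999) and, for randomized protocols, by Göös et al. (2017). Our splitting step and potential function adapt the density-restoring partition of the latter. Mixing of group products was used for communication bounds by Gowers & Viola (2015), and studied in compact Lie groups by Ellis et al. (2024). Here the subsets of $SO(n)$ can have measure $\exp(-\Theta(n^{3/2}))$, so their size alone does not imply mixing.

## 3. Preliminaries

There are $P$ nodes, each with a private input. A *protocol* proceeds by broadcasting bits. The transcript so far and the public randomness determine who speaks next, and also determine the final output. Each bit is an arbitrary Borel function of the speaker's input, the randomness and the transcript. The cost $C$ is the maximum total number of bits. This covers ECQ-SGD, whose model replicas are functions of the broadcasts.

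A *query* to a matrix $M$ returns $Mx$ or $M^Ty$ for a vector of the algorithm's choice. Query algorithms may be adaptive and randomized.

An *$r$-frame* is an $n\times r$ matrix with orthonormal columns. We write $\sigma$ for the uniform law on frames and $\Pi_L$ for the projection onto a subspace $L$. Densities and relative entropies $D(\cdot)$ are taken with respect to the appropriate uniform law. Throughout, $n$ and $d$ exceed an absolute constant, $c$ denotes sufficiently large absolute constants, and
$$\delta=10^{-8},\qquad\beta=10^{-3}.$$

Node $p$ holds $U_p\in SO(n)$. Let $W=U_P\cdots U_1$, and let $E$ consist of the first $k$ columns of the identity. The inputs *encode* the frame $V=WE$ and the matrix $M=E^TWE$. An orthogonal matrix $O$ corresponds to $V=EO$.

For a $k$-frame $V$, the input law $\mathcal D_V$ is defined as follows. Draw $W$ uniformly subject to $WE=V$. Draw all factors but one independently and uniformly, and solve for the remaining one. The law does not depend on which factor is left out.

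We call a random $U\in SO(n)$ **$\Delta$-spread** if

- $U$ has density at most $e^\Delta$, and
- for every unit vector $x$, the vector $Ux$ has density at most $e^{\delta n}$.

Then $U^T$ is also $\Delta$-spread. Indeed, for uniform $x$ and $y$, the pairs $(x,Ux)$ and $(U^Ty,y)$ have the same law. This gives the bound for almost every $y$, and weak continuity gives it for all $y$.

For a density on $SO(n)$, let $a(X,Y)$ be its average over $\{U:UX=Y\}$. This is the density of $UX$ at $Y$, and also that of $U^TY$ at $X$. For $t$ independent factors, define
$$K(X_0,X_t)=\int\prod_{j=1}^t a_j(X_{j-1},X_j)\,d\sigma(X_1)\cdots d\sigma(X_{t-1}).\tag{1}$$
This version of the density of $U_t\cdots U_1X_0$ is defined at every point.

## 4. Simulating a Protocol with Queries

Fix a $C$-bit protocol and sample its randomness in advance. We describe the simulator with query access to $W$. The proof of Theorem 2 implements this access using $V$.

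For each node, the simulator keeps a list of revealed pairs $(x,U_px)$. The rotations consistent with the list form a copy $\mathcal G_p$ of a smaller special orthogonal group. It also keeps a set $\mathcal A_p\subseteq\mathcal G_p$, whose uniform measure in $\mathcal G_p$ is $\alpha_p$.

To *observe* a function of $U_p$ means to evaluate it on a uniform sample from $\mathcal A_p$, and then restrict $\mathcal A_p$ to the resulting level set. If the function is $U_px$ or $U_p^Ty$, the new pair joins the list.

The nodes are divided into a first and a second half. At any time one half is *active* and the other is *passive*. There are two operations.

**Split.** Let $z_1,z_2,\ldots$ be dense in the unit sphere of the subspace on which $U_p$ is unrevealed. Set $R_0=\mathcal A_p$. Obtain $R_i$ from $R_{i-1}$ by removing each slice $R_{i-1}\cap\{Uz_i=y\}$ whose measure within $\mathcal G_p\cap\{Uz_i=y\}$ exceeds $e^{\delta n/4}\alpha_p$. Let $R_\infty=\bigcap_iR_i$. Observe the stage at which $U_p$ is removed, if any.

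- If $U_p\in R_\infty$, mark the node *clean*. Abort if $R_\infty$ has measure below $e^{-\delta n/4}$ times the previous $\alpha_p$.
- If $U_p$ is removed at stage $i$, observe $U_pz_i$ in the same move, and increase a counter $q$ by one. Then extend this pair to a path through the active half, by observing images at later nodes and preimages at earlier nodes.

**Cross.** Suppose the first half is active and its new paths carry a frame $X$ to a frame $Z$. Query $Y=WX$. Extend the paths through the passive half from $Z$ to $Y$, drawing the intermediate frames with density proportional to the integrand of (1). Here the factors are uniform on the sets $\mathcal A_p$ and act on the unrevealed subspaces. If the second half is active, proceed symmetrically using $W^T$.

A node loses its clean mark when it speaks or receives a new pair. The simulator also aborts as soon as
$$\Psi:=\sum_p\log\frac1{\alpha_p}+\frac{\delta n}{8}\,q\quad\text{exceeds}\quad\Theta:=C+3\log n.\tag{2}$$

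**Algorithm 1: Transcript Simulation**

1. Set $\mathcal A_p=SO(n)$ and $q=0$, and mark all nodes clean.
2. If the protocol has ended, output the transcript. Otherwise observe its next bit, and make the speaker's half active.
3. While the active half has a node that is not clean, Split that node.
4. If step 3 created paths, Cross, exchange the roles of the halves, and go to step 3. Otherwise go to step 2.

The passive half is clean whenever it is crossed. As we show next, its product then hides $V$ from the rest of the simulation.

## 5. Theoretical Analysis

We first prove that spread rotations mix frames. We then bound the error and the query cost of Algorithm 1. All proofs are in the supplementary sections.

### 5.1 Mixing of Spread Rotations

We use the following entropy inequality.

**Lemma 1** (Barthe et al., 2011). *Let $U\in SO(m)$ have a bounded density. Let $(\omega,L)$ be independent of $U$, where $\omega\ge0$ is a weight and $L$ is a subspace of dimension at most $m-2$. With $D(U|_L)$ computed for fixed $L$,*
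$$\mathbb E\big[\omega\,D(U|_L)\big]\le2\,\big\|\mathbb E\,\omega\Pi_L\big\|\,D(U).$$

For the rest of this subsection, assume
$$\Delta\ge n,\qquad r\Delta\le\delta n^2.\tag{3}$$

A *normal field* assigns to each $r$-frame $Y$ a vector $w(Y)$ orthogonal to its columns. A random rotation acts on normal fields by
$$(\mathcal Tw)(X)=\mathbb E\,U^Tw(UX).$$
The key step is that this action contracts outside an exponentially small set.

**Lemma 2.** *If $U$ is $\Delta$-spread and $w$ is a normal field with $\|w\|_\infty\le1$, then*
$$\sigma\{X:\|\mathcal Tw(X)\|>1/2\}\le e^{-\beta n}.$$

The gradient of a function with respect to one column is a normal field. Combined with heat smoothing, Lemma 2 therefore gives mixing from a warm start.

**Lemma 3.** *Let a random $r$-frame $X$ have density at most $e^{\beta n/2}$. Let $U_1,\ldots,U_t$ be $\Delta$-spread and independent of each other and of $X$, with $t\ge7\log_2n$. Then $U_t\cdots U_1X$ is within $n^{-2}$ of $\sigma$ in total variation.*

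**Theorem 1.** *Under (3), any $t\ge c\log^2n$ independent $\Delta$-spread rotations satisfy*
$$K(X,Y)\ge1-2n^{-3}\quad\text{for all $r$-frames }X,Y.$$

### 5.2 Accuracy and Cost of the Simulation

We can now state the main result.

**Theorem 2.** *Let $n\ge k^2$ and $c\log^2n\le P\le n$. For every $C$-bit protocol there is a query algorithm with the following property. For every $k$-frame $V$, it makes at most*
$$c\,\frac{C+\log n}{n}$$
*queries to $V$, and its output is within $1/n$ in total variation of the protocol's transcript and public randomness under $\mathcal D_V$.*

Suppose that a task on orthogonal matrices needs $q\ge1$ queries for success probability $2/3-1/n$. Then its encoded version needs $\Omega(nq)$ bits for success probability $2/3$. General matrices cost one more logarithm.

**Theorem 3.** *Let $n,k,P$ be as in Theorem 2. For each $M\in\mathbb R^{k\times k}$ with $\|M\|\le1/2$, there is a law $\mathcal D_M$ on inputs encoding $M$ such that the following holds. Every $C$-bit protocol can be simulated under $\mathcal D_M$, within total variation $2/n$ and by one algorithm for all $M$, using $O((C+\log n)(\log n)/n)$ queries to $M$.*

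The conversion rate is nearly optimal. A unit query can be answered with error $\eta$ by passing a rounded vector along the nodes, using $O(Pn\log(P/\eta))$ bits. So for $P=\Theta(\log^2n)$, bits and $n$ times queries agree up to logarithms, for every task whose optimal query algorithm tolerates inverse-polynomial errors.

Some lower bound on $P$ is necessary. Two nodes can decide whether $U_2U_1e_1$ equals $e_1$ or $-e_1$ with two bits, by comparing $U_1e_1$ and $U_2^Te_1$ against a public random hyperplane.

## 6. Applications

### 6.1 Linear Models

The product encoding arises from an ordinary sum of convex local objectives. Consider
$$\min_\xi\ \phi(\xi)+\psi(M\xi),$$
where $\|M\|\le1/2$, the functions $\phi,\psi$ are public and convex, and $\psi$ is $\Lambda$-Lipschitz. Introduce variables $x_1,\ldots,x_P\in\mathbb R^n$, put $x_0=E\xi$, and form
$$\phi(\xi)+\psi(E^Tx_P)+\Lambda\sum_{p=1}^P\|x_p-U_px_{p-1}\|.\tag{4}$$

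The $p$-th summand involves only the data of node $p$. The sum of the norms is at least $\|x_P-WE\xi\|$, so minimizing (4) over the $x_p$ gives exactly $\phi(\xi)+\psi(M\xi)$. For least squares, the corresponding identity is
$$\min_{x_1,\ldots,x_P}\ \|E^Tx_P-b\|^2+\sum_p\|x_p-U_px_{p-1}\|^2=\frac{\|M\xi-b\|^2}{P+1}.$$

Take $P=\Theta(\log^2n)$ and $n\ge k^2$, so that the dimension is $d=Pn+k$. By Theorem 3, any lower bound of $q\ge1$ queries for the original problem gives $\Omega(dq/\log^3d)$ bits for the distributed one, with a loss of $2/n$ in success probability. This applies to solutions and to optimal values.

### 6.2 Quadratic Optimization

Consider the objective studied by Wu et al. (2018):
$$f(w)=\tfrac12w^T\Big(\sum_pA_p\Big)w+b^Tw,\qquad a_1I\preceq A:=\sum_pA_p\preceq a_2I.$$
Node $p$ holds $A_p\succeq0$, while $a_1,a_2,b$ are public. Let $\kappa=a_2/a_1$ and $f^*=\min f$. A *$\rho$-estimate* is a number between $|f^*|/\rho$ and $\rho|f^*|$.

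**Theorem 4.** *Let $P\ge c\log^2d$, $\rho\ge2$ and $\sqrt\kappa/\rho\ge c\log^2d$. Any protocol that returns a $\rho$-estimate with probability at least $2/3$ on every such objective uses*
$$\Omega\!\left(\frac{d\,\min\{\sqrt\kappa/\rho,\ \sqrt d\}}{\log^4d}\right)\ \text{bits}.$$

For a matching upper bound, put $A'=A+(a_1\rho^2/4)I$. Then $A\preceq A'\preceq(\rho^2/2)A$, and $A'$ has condition number at most $1+4\kappa/\rho^2$. Accelerated gradient descent with rounded gradients locates $b^TA'^{-1}b$ in an interval of ratio two, using $\widetilde O(Pd\sqrt\kappa/\rho)$ bits. This locates $|f^*|$ in an interval of ratio $\rho^2$, whose geometric midpoint is a $\rho$-estimate.

### 6.3 Compression and Memory

Assume $\sqrt\kappa\ge c\log^2d$ and $P\ge c\log^2d$. On the instances used for Theorem 4, a shared model with $f(\hat w)\le f^*/2$ yields a $2$-estimate after polylogarithmically many further bits, since the nodes can announce their losses. So any method that always halves the initial gap in $T$ iterations, with $B$ bits per node per iteration, satisfies
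$$TPB=\widetilde\Omega\big(d\min\{\sqrt\kappa,\sqrt d\}\big).$$
This holds for every form of error compensation.

A streaming algorithm with $S$ bits of memory and $T$ passes over the data gives a protocol in which each node broadcasts the memory once per pass. The instances use $\Theta(\log^2d)$ nodes. Hence computing a $2$-estimate requires $TS=\widetilde\Omega(d\min\{\sqrt\kappa,\sqrt d\})$.

## 7. Conclusion

We have shown that, on products of rotations, arbitrary protocols can be simulated by matrix-vector algorithms. This turns query lower bounds into lower bounds for all compression schemes, even when the answer is a single bit.

The proof needs $n\ge k^2$ and order $\log^2n$ nodes, and we do not know whether these requirements are optimal. The hard instances also give different data to different nodes, so they do not exclude savings when the local data are identically distributed.

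# Supplementary Material

## A. Proof for Lemma 1

We recall the heat-flow proof. Let $g$ be a smooth positive density. Write its gradient as a skew-symmetric matrix, using the directions $Ue^{s\Xi}$.

The density $g_L$ of $U|_L$ is the average of $g$ under right multiplication by $SO(L^\perp)$. Its gradient lies in the orthogonal complement of $\mathfrak{so}(L^\perp)$, and this complement is invariant under conjugation by $SO(L^\perp)$. The projection of a skew matrix $\Xi$ onto it has squared norm
$$\|\Xi\|_F^2-\|\Pi_{L^\perp}\Xi\,\Pi_{L^\perp}\|_F^2\le2\|\Xi\,\Pi_L\|_F^2.$$
Cauchy–Schwarz therefore gives
$$\mathbb E\,\omega\int\frac{\|\nabla g_L\|_F^2}{g_L}\le2\,\mathbb E\,\omega\int\frac{\|(\nabla g)\Pi_L\|_F^2}{g}\le2\|\mathbb E\,\omega\Pi_L\|\int\frac{\|\nabla g\|_F^2}{g}.$$

The heat flow on $SO(m)$ commutes with the averaging, and relative entropy is the time integral of Fisher information along the flow. Apply the inequality along the flow started at the law of $U$, and integrate. ∎

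## B. Proof for Lemma 2

A uniform unit vector $y\in\mathbb R^m$ satisfies $\mathbb Ee^{\langle a,y\rangle}\le e^{\|a\|^2/(2m)}$. By the variational formula for entropy, every random unit vector then satisfies
$$\|\mathbb Ey\|^2\le2D(y)/m.\tag{5}$$
For a subspace $F$, a fixed vector $z$ with $\|z\|\le1$, and a standard Gaussian $g\in F$, spreadness gives
$$\mathbb E\,e^{n\|\Pi_FU^Tz\|^2/4}=\mathbb E\,e^{\sqrt{n/2}\,\langle Ug,z\rangle}\le e^{\delta n}\,\mathbb E\,e^{\|g\|^2/4}=e^{\delta n}\,2^{\dim F/2}.\tag{6}$$
For a uniform rotation, (6) holds without the factor $e^{\delta n}$.

Suppose the set in the lemma has measure greater than $e^{-\beta n}$. Draw $X$ uniformly from it, independently of $U$. Put $v=\mathcal Tw(X)/\|\mathcal Tw(X)\|$ and $z=w(UX)$. Then
$$\mathbb E\langle Uv,z\rangle>1/2.\tag{7}$$

**Decomposing $v$.** The matrix $\mathbb E(XX^T+vv^T)$ has trace $r+1$. Let $F$ be the span of its eigenvectors with eigenvalue above $\lambda=\sqrt\delta\,n/\Delta$. By (3), $\dim F\le2\sqrt\delta\,n$ and $r\le\delta n$.

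Let $\mathcal E$ be the event $\|\Pi_FX\|\le1/2$. The unit sphere of $\mathbb R^r$ has a $1/2$-net with at most $5^r$ points. The uniform case of (6) and a union bound give
$$\Pr(\mathcal E^c)\le e^{\beta n}\,5^r\,2^{\sqrt\delta n}\,e^{-n/64}=o(1).$$
On $\mathcal E$, write
$$v=u+X\zeta+v',\qquad u\in F,\quad v'\perp F+\operatorname{span}X.$$
Since $1\ge\|u+X\zeta\|^2\ge(\|u\|^2+\|\zeta\|^2)/2$, both $\|u\|$ and $\|\zeta\|$ are at most $\sqrt2$. The term $X\zeta$ contributes nothing to (7), because $z\perp UX$.

**The term $u$.** Given $U$, the frame $UX$ has density at most $e^{\beta n}$. So the law of $(U,UX)$ has relative entropy at most $\beta n$ from the product of the law of $U$ and $\sigma$. The variational formula and (6) give
$$\mathbb E\|\Pi_FU^Tz\|^2\le4(\beta+\delta+\sqrt\delta).$$
Hence
$$\mathbb E[\langle Uu,z\rangle\mathbf 1_{\mathcal E}]\le\sqrt{8(\beta+\delta+\sqrt\delta)}<1/8.$$

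**The term $v'$.** Let $X_\perp$ and $v_\perp$ be the projections of $X$ and $v$ onto $F^\perp$. Set $L=\operatorname{span}(X_\perp,v')$ and $\omega=\|v'\|^2$ on $\mathcal E$, and $\omega=0$ elsewhere.

On $\mathcal E$ we have $X_\perp^TX_\perp\succeq\frac34I$ and $v'=v_\perp-X_\perp\zeta$. Therefore
$$\omega\Pi_L\preceq\tfrac43X_\perp X_\perp^T+v'v'^T\preceq6\,(X_\perp X_\perp^T+v_\perp v_\perp^T),$$
and so $\|\mathbb E\,\omega\Pi_L\|\le6\lambda$.

Condition on $U|_F$. The remaining rotation is independent of $X$, and its expected relative entropy is at most $\Delta$ by the chain rule. Lemma 1 gives
$$\mathbb E\big[\omega\,D\big(U|_L\bigm|U|_F\big)\big]\le12\lambda\Delta=12\sqrt\delta\,n.$$

By the chain rule again, the same bound holds for the weighted relative entropy of $Uv'/\|v'\|$ given $(X,U|_F,UX)$. The reference sphere lies in a space of dimension at least $n/2$, and the conditioning determines $z$. Thus (5) and Cauchy–Schwarz give
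$$\mathbb E[\langle Uv',z\rangle\mathbf 1_{\mathcal E}]\le\sqrt{48\sqrt\delta}<1/8.$$

Altogether $\mathbb E\langle Uv,z\rangle\le1/4+o(1)$, which contradicts (7). ∎

## C. Proof for Lemma 3

Expand the indicator of a set of frames into martingale differences under $\sigma$, revealing one column at a time. There are $r\le n$ differences. So it suffices to prove
$$|\langle h,Tf\rangle|\le n^{-3}$$
in the following setting. The function $f$ on $i$-frames, with $i\le r$, has $|f|\le1$ and mean zero over its last column. The function $h\le e^{\beta n/2}$ is the density of the first $i$ columns of $X$. The operator is $Tf(Y)=\mathbb Ef(U_t\cdots U_1Y)$.

With the other columns fixed, the last column ranges over a sphere of dimension $n-i$. Let $\nabla$ and $H_s$ be the gradient and heat semigroup on that sphere. Then $TH_s=H_sT$ and $\nabla T=\mathcal T\nabla$, where $\mathcal T=\mathcal T_1\cdots\mathcal T_t$.

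The reverse Poincaré inequality (Bakry et al., 2014) and the integrated Li–Yau inequality (Li & Yau, 1986) give
$$\|\nabla H_{s/2}g\|_\infty\le\frac{\|g\|_\infty}{\sqrt s},\qquad\|\nabla H_{s/2}h\|_1\le\sqrt{\frac ns}.\tag{8}$$
The second follows by Cauchy–Schwarz from $\int\|\nabla H_sh\|^2/H_sh\le n/(2s)$.

Put $s_0=e^{-10n^2}$ and write
$$f=(H_{s_0}-H_1)f+H_1f+(I-H_{s_0})f.$$

**The first term.** Each $\mathcal T_j$ preserves normal fields and does not increase their $L^1$ or $L^\infty$ norms. Apply Lemma 2 repeatedly, each time setting aside the part of the field on the exceptional set. For $\|w\|_\infty\le1$, this gives
$$\mathcal Tw=w_1+w_2,\qquad\|w_1\|_\infty\le2^{-t},\quad\|w_2\|_1\le2e^{-\beta n}.$$
Using (8),
$$\begin{aligned}|\langle h,T(H_{s_0}-H_1)f\rangle|&=\left|\int_{s_0}^1\langle\nabla H_{s/2}h,\mathcal T\nabla H_{s/2}f\rangle\,ds\right|\\&\le10n^2\big(\sqrt n\,2^{-t}+2e^{-\beta n/2}\big)=o(n^{-3}).\end{aligned}$$

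**The second term.** The spectral gap of the sphere is $n-i$, and $\|h\|_2\le e^{\beta n/4}$. So this term contributes at most $e^{\beta n/4-(n-i)}$.

**The third term.** We use the quasirandomness argument of Gowers (2008). Let $\mathcal H_j$ be the space of functions that are spherical harmonics of degree $j$ in the last column. These spaces are mutually orthogonal and invariant under $SO(n)$.

Every irreducible subrepresentation $\tau$ of $\mathcal H_j$ has dimension at least $j$. Indeed, restrict its functions to one sphere on which they do not all vanish. The image is invariant under the rotations of that sphere, so it is the whole space of degree-$j$ harmonics.

Plancherel's identity gives $(\dim\tau)\|\mathbb E\tau(U_1)\|_F^2\le e^\Delta\le e^{n^2}$. The Laplace eigenvalue on $\mathcal H_j$ is at most $nj^2$. So for $j\ge1$, the norm of $T(I-H_{s_0})$ on $\mathcal H_j$ is at most
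$$\min\big\{s_0nj^2,\ (e^{n^2}/j)^{1/2}\big\}\le e^{-n^2},$$
as one sees by comparing $j$ with $e^{3n^2}$. This term contributes at most $e^{\beta n/4-n^2}$. ∎

## D. Proof for Theorem 1

Start from any fixed frame, and let $t_0=\lceil7\log_2n\rceil$. After one factor, each column has density at most $e^{\delta n}$. By Lemma 3 with $r=1$, each column is within $n^{-2}$ of uniform after $t_0$ more factors. The resulting frame $X'$ therefore satisfies $\|\mathbb EX'X'^T\|\le2r/n$.

Apply one more factor $U$. Convexity of relative entropy and Lemma 1 give
$$D(UX')\le4r\Delta/n\le4\delta n.$$
If $h$ is the density of $UX'$, the set $\{h>e^{\beta n/4}\}$ has probability at most $(4\delta n+1)/(\beta n/4)<1/8$. Conditioned on its complement, the density is at most $e^{\beta n/2}$. By Lemma 3, another $t_0$ factors bring the frame within $1/4$ of $\sigma$.

This holds from every start, so each block of $2t_0+2$ factors halves total variation distances. Since $\sigma$ is stationary, $O(\log^2n)$ factors bring any frame within $n^{-3}$ of $\sigma$.

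Finally, cut the product in the middle. Let $g_1$ be the density of the forward image of $X$, and $g_2$ that of the backward image of $Y$. Transposes are spread, so both laws are within $n^{-3}$ of uniform. Hence
$$K(X,Y)=\int g_1g_2\,d\sigma\ge\int\big(\min(g_1,1)+\min(g_2,1)-1\big)\,d\sigma\ge1-2n^{-3}.\qquad∎$$

## E. Proof for Theorem 2

Let $q_*=8\Theta/(\delta n)$. If $q_*\ge k$, read $V$ with $k$ queries, sample from $\mathcal D_V$, and run the protocol. From now on assume $q_*<k$.

**Query cost.** Draw $W$ uniformly subject to $WE=V$, and run Algorithm 1. By (2), it makes at most $q_*$ queries to $W$.

The restriction of $W$ to $E^\perp$ is a random isometry onto $V^\perp$, which we sample only as needed. A new forward value is a Gaussian vector, projected off $V$ and off the earlier values, and then normalized. Projecting off $V$ takes two queries. A new backward value is sampled in the known space $E^\perp$. The orientation constraint has no effect, since at least two dimensions remain unsampled. Including the component along $E$ or $V$, each query to $W$ costs at most three queries to $V$.

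**Clean nodes are spread.** Suppose a Split ends in $R_\infty$ without aborting. For $U$ uniform on $R_\infty$, each $Uz_i$ has density at most $e^{\delta n/2}$. By weak continuity, this holds for every unit vector in the unrevealed subspace. That subspace has dimension $n-q\ge n/2$.

By (2), $\log(1/\alpha_p)\le\Delta:=\max(\Theta,n)$. So clean nodes are $\Delta$-spread in $SO(n-q)$. Also
$$k\Delta\le\max(\delta nk^2/8,\ nk)\le\delta(n/2)^2.$$
Theorem 1 therefore applies to frames with at most $k$ columns, at every Cross and at the end of the run. It gives
$$K\ge1-\varepsilon,\qquad\varepsilon=16n^{-3}.\tag{9}$$

**Aborts are rare.** There are at most $k$ Crosses. Each Split either increases $q$ or cleans a node, and marks are lost at most $C+Pk$ times. So there are at most $3n^2$ Splits. Each selects a remainder that is too small with probability at most $e^{-\delta n/4}$.

In conditional expectation, one move multiplies $e^\Psi$ by at most the following factor.

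| Move | Factor | Reason |
|---|---|---|
| Observe a bit | $2$ | An outcome of probability $u$ multiplies $1/\alpha_p$ by $1/u$. |
| Split | $1+e^{-\delta n/8}$ | The remainder contributes at most $1$. A removed slice lowers $\Psi$ by at least $\delta n/8$. |
| Observe an image or preimage | $1$ | The outcome has density $\alpha_p'/\alpha_p$, where $\alpha_p'$ is the new measure. |
| Cross | $(1-\varepsilon)^{-1}$ | The path has density $K^{-1}\prod_p\alpha_p'/\alpha_p$. |

Thus $\mathbb Ee^\Psi\le2^{C+1}$ when the run stops. By Markov's inequality, $\Psi$ exceeds $\Theta$ with probability at most $2n^{-3}$. The total abort probability is at most $3n^{-3}$.

**Comparing the transcript laws.** Fix $W$ and a transcript $\pi$. For a state $s$, let $\nu_s$ be the uniform law on tuples in $\prod_p\mathcal G_p$ with product $W$. Explicitly, all factors are independent and uniform on their $\mathcal G_p$, except for one passive factor, which is solved for. That factor lies in its own $\mathcal G_p$, because the completed paths agree with $W$. Define
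$$F(s)=\frac{\nu_s\big(U_p\in\mathcal A_p\text{ for all }p,\ \text{and the transcript is }\pi\big)}{\prod_p\alpha_p}.$$
Initially, $F(s)$ is the true probability of $\pi$ given $W$.

Consider an observation at an active node. Under $\nu_s$, its factor is uniform on $\mathcal G_p$. Decomposing by the outcome, and writing $s'$ for the next simulated state, we get
$$F(s)=\mathbb E\,F(s').$$

Next consider a Cross. Under $\nu_s$, its intermediate frames are independent and uniform in the unrevealed subspaces. Conditioning on them gives $\nu_{s'}$. The simulator draws them with density $K^{-1}\prod_p\alpha'_p/\alpha_p$, where $K$ is evaluated at the two endpoints. Hence
$$F(s)=K\,\mathbb E\,F(s')\ge(1-\varepsilon)\,\mathbb E\,F(s').$$
These identities use only the uniform laws on the fibres, so they hold for every $W$.

Now let $s$ be a terminal state with transcript $\pi$. Then $F(s)$ is the density at $W$ of a product of independent uniform elements of the sets $\mathcal A_p$, acting on the unrevealed subspace.

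The run depends on $W$ only through its query answers. So given the run, $W$ is uniform subject to those answers and to $WE=V$. On the unrevealed subspace, the last condition prescribes the image of a frame with at most $k$ columns. The conditional mean of $F(s)$ is therefore a value of the kernel (1), and is at least $1-\varepsilon$ by (9).

Combining these facts and discarding aborted runs, we obtain, for every $\pi$,
$$\Pr_{\mathcal D_V}(\pi)\ge(1-\varepsilon)^{k+1}\Pr(\text{the simulator outputs }\pi).$$
The total variation distance is thus at most $(k+1)\varepsilon+3n^{-3}\le1/n$. This holds for each fixed value of the protocol's randomness. ∎

## F. Proof for Theorem 3

Let $R$ be a uniform $k$-frame in $\mathbb R^{n-k}$, and set
$$B=R\,(I-M^TM)^{1/2},\qquad V=\begin{pmatrix}M\\B\end{pmatrix}.$$
Define $\mathcal D_M$ as the average of $\mathcal D_V$ over $R$. If the query budget in Theorem 2 is at least $k$, read $M$ entirely. Otherwise it suffices to simulate up to $k$ queries to $B$, each with $O(\log n)$ queries to $M$ and total variation error $O(n^{-8})$.

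Keep a subspace $L$, initially zero, such that $J=\Pi_LB$ is known. Given the history, $\Pi_{L^\perp}B$ is uniform among the maps into $L^\perp$ with Gram matrix
$$G=I-M^TM-J^TJ.$$
Multiplying a vector by $G$ takes two queries.

**Forward queries.** If $Gx=0$, return $Jx$. Otherwise draw a uniform unit vector $z\in L^\perp$, and return $Jx+\sqrt{x^TGx}\,z$. Add $z$ to $L$, with $B^Tz=Gx/\sqrt{x^TGx}$.

This simulation is exact. It subtracts a rank-one matrix from $G$ and lowers its rank by one. By interlacing, the smallest nonzero eigenvalue does not decrease.

**Backward queries.** We may assume that the query is a unit vector $z\in L^\perp$, which is then added to $L$. The exact answer is $G^{1/2}g$, where $g$ consists of $k$ coordinates of a uniform unit vector in dimension $m=\dim L^\perp\ge n-2k$. The new Gram matrix is $G^{1/2}(I-gg^T)G^{1/2}$.

By the uniform case of (6), $\|g\|^2\le4/\sqrt n$ except with probability $e^{-\sqrt n/2}$. Outside these exceptions, the nonzero eigenvalues of $G$ stay above
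$$\tfrac34\,(1-4/\sqrt n)^{\sqrt n}\ge1/200.$$

Truncate the power series of $x^{-1/2}$ at $x=1$, and multiply it by $x$. This gives a polynomial $\varphi$ of degree $O(\log n)$ with $\varphi(0)=0$ and $|\varphi(x)/\sqrt x-1|\le n^{-10}$ on $[1/200,1]$. Answer with $\varphi(G)g$, which equals $G^{1/2}Qg$ for a matrix $Q$ with $\|Q-I\|\le n^{-10}$.

The Lebesgue density of $g$ is proportional to $(1-\|g\|^2)^{(m-k-2)/2}$. On the ball of radius $1/2$, the densities of $g$ and $Qg$ therefore have ratio $1+O(n^{-9})$. Both have exponentially small mass outside that ball. Coupling the answers one at a time completes the proof. ∎

## G. Proof for Theorem 4

Use only $P=\lceil c\log^2d\rceil$ nodes, and give any others the zero matrix. Let $n=\lfloor d/P\rfloor$, and let $k\le\sqrt n$ be odd. Draw $O$ uniformly from $O(k)$, and draw the inputs from $\mathcal D_{EO}$.

**The objective.** Use the variables $w=(\xi,x_1,\ldots,x_{P-1})$, with $x_0=x_P=E\xi$. For $\lambda\in(0,1]$, put
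$$Q(w)=\sum_{p=1}^P\Big(\|x_p-U_px_{p-1}\|^2+\frac{\lambda}{P^2}\|\xi\|^2\Big),\qquad f(w)=Q(w)-\frac2P\,\xi_1.$$
Node $p$ holds the $p$-th summand. Pad to dimension $d$ by adding squares of unused coordinates.

We have $Q(w)\le5\|w\|^2$. Telescoping gives
$$\|x_j\|^2\le2\|\xi\|^2+2P\sum_p\|x_p-U_px_{p-1}\|^2,$$
and so $\|w\|^2\le(2P^2/\lambda)\,Q(w)$. The condition number is therefore at most $10P^2/\lambda$.

For fixed $\xi$, the minimum of $\sum_p\|x_p-U_px_{p-1}\|^2$ is $\|(I-O)\xi\|^2/P$. Hence $|f^*|=g(O)/P$, where
$$g(O)=e_1^T\big((I-O)^T(I-O)+\lambda I\big)^{-1}e_1.$$

**The value reveals the determinant.** If $\det O=1$, then $O$ fixes a uniformly distributed unit vector $u$, because $k$ is odd. So with probability at least $0.99$,
$$g(O)\ge\frac{u_1^2}{\lambda}\ge\frac1{c_1k\lambda}$$
for an absolute constant $c_1\ge1$.

If $\det O=-1$, the eigenvalues are $-1$ and $e^{\pm i\theta_j}$, with $\theta_j\in(0,\pi)$. By Weyl's integration formula (see Meckes, 2019), the $\theta_j$ have intensity
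$$\frac2\pi\sum_{j=1}^{(k-1)/2}\cos^2\big((j-\tfrac12)\theta\big)\le k.$$
For any $s>0$, it follows that
$$\Pr\big(\min_j\theta_j\le s/k\big)\le s,\qquad\mathbb E\sum_{\theta_j>s/k}\theta_j^{-2}\le k^2/s.$$
Given the spectrum, conjugation invariance bounds the mean of $g(O)$ by $O\big(k^{-1}(1+\sum_j\theta_j^{-2})\big)$. Taking $s=1/200$ and applying Markov's inequality, we get $g(O)\le c_2k$ with probability at least $0.99$, for an absolute constant $c_2\ge1$.

Set $\lambda=(2c_1c_2\rho^2k^2)^{-1}$. The two bounds on $g(O)$ then differ by a factor $2\rho^2$. So thresholding the protocol's output gives $\det O$ with probability at least $0.99\cdot\frac23=0.66$.

**The query bound.** After fewer than $k$ queries, $O$ is conditionally uniform among the isometries extending a known map on a proper subspace. Its determinant is therefore still uniform on $\{\pm1\}$.

The simulator of Theorem 2 guesses the determinant with probability at least $0.66-1/n>1/2$. So it needs $k$ queries, which gives $C=\Omega(nk)$.

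Finally, the condition number is $O(P^2\rho^2k^2)$. We can therefore take $k$ of order $\min\{\sqrt\kappa/(P\rho),\sqrt n\}$, and the hypothesis on $\sqrt\kappa/\rho$ allows $k\ge1$. Substituting $P=\Theta(\log^2d)$ gives the stated bound. ∎
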